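# Machine Learning for Nonlinear Elliptic PDEs: Minimax Lower Bounds and the Price of Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Ritz and physics-informed solvers learn the solution of a PDE from values of the source at $n$ independent uniform points. We study the limits of all such solvers when the values are exact and the source lies in a Hölder ball of order $s-2>0$ on the unit cube of $\mathbb R^d$. For the linear Schrödinger equation, the average of the solution can be estimated with mean squared error $n^{-1-(2s-4)/d}$, up to logarithms. We prove that nonlinearity destroys the dimension-free factor $n^{-1}$.

For $-\Delta u+N(u)=f$, with $N$ nondecreasing, Lipschitz, $C^2$ and not linear near zero, the error is at least of order $n^{-8s/d}$. For constant-coefficient Bellman equations that are nonlinear in the $k$-th derivative, $k=0,1,2$, the exact exponent is $(2s-2k)/d$ when $d\ge4$. This requires a bound on the drift for $k=1$, and two non-proportional diffusion matrices for $k=2$.

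For semilinear equations the loss is caused by the sampling scheme. Under monotonicity and Lipschitz assumptions, a nonadaptive design with clustered points recovers the linear rates, and no randomized algorithm does better, up to logarithms. Independent sampling is therefore polynomially suboptimal for $-\Delta u+|\nabla u|=f$ when $d\geq3$, and for $-\Delta u+u^3=f$ when $d>6s+4$.

## 1 Introduction

The Deep Ritz Method (DRM) and Physics-Informed Neural Networks (PINNs) replace integrals by averages over independent random points. Lu, Chen, Lu, Ying and Blanchet [1] analyzed both methods for $-\Delta u+Vu=f$, and proved minimax optimality for PINN and for a modified DRM.

Their lower bound is driven by Gaussian noise, whereas their Deep Ritz upper bound assumes exact values of $f$. They also state that their technique extends to nonlinear equations. The limit of such an extension with exact data is left open:

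> *For a nonlinear elliptic equation with exact data, how accurate can a solver based on independent samples be, and can other samples do better?*

The answer depends on what a sample can see. A linear equation responds to weighted averages of $f$, and a single random point estimates such an average without bias. A nonlinear equation also responds to joint patterns of nearby values. An independent sample puts only $O(\log n)$ points in a cube of volume $1/n$, so it misses the patterns that involve more points.

We turn this into lower bounds for every estimator, whatever its loss, architecture or training. Drawing fresh points at each training step is covered, with $n$ the total number of points drawn.

### 1.1 Related Works

**Statistical limits of PDE solvers.** Following [1], Zhao and Lu [2] obtained minimax bounds with noisy interior and boundary data. Doumèche [3] did so for noisy observations of a solution under an approximate PDE prior. These lower bounds come from the noise.

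**Randomized complexity.** Bakhvalov [4] determined the Monte Carlo gain for integration, and Heinrich [5] determined it for linear elliptic equations. The linear rates below are essentially theirs. For Sobolev approximation and integration, independent uniform points are optimal up to logarithms [6]. They also give a Monte Carlo gain for moments $\int f^q$ of sufficiently smooth functions [7]. We know of no earlier result separating independent points from other nonadaptive designs for an elliptic equation.

**Nonlinear Monte Carlo.** Multilevel Picard methods [8] nest the multilevel idea of [9] inside a fixed-point iteration. For semilinear elliptic equations on $\mathbb R^d$ with a small Lipschitz constant, their cost is polynomial in the dimension and the inverse accuracy [10]. Section 5 uses their telescoping sum. We add a splitting of the Green operator and a random thinning, which give the sharp exponent.

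**Lower bound techniques.** Moment matching for nonsmooth functionals is due to Lepski, Nemirovski and Spokoiny [11]; see also [12, 13]. Hiding a parameter from any few bits is bounded indistinguishability [14]. Cells too small to contain two samples are used in [15], and laminates are classical in the calculus of variations [16].

### 1.2 Contribution

- We show that smooth nonlinearities already limit independent sampling to an exponent of order $s/d$ (Theorem 3.2).
- We find the exact exponents for the Bellman equations defined in Section 2.1, apart from one $H^1$ entry (Theorems 3.3 and 4.1). When the diffusion is controlled, the Monte Carlo gain survives if and only if all diffusion matrices are proportional.
- We determine the optimal exponents over all designs for semilinear equations satisfying Assumption A (Theorems 3.1 and 5.1).

| Equation | Design | $\int u$ | $L^2$ | $H^1$ |
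|---|---|---|---|---|
| Linear Schrödinger | independent | $1+\frac{2s-4}d$ | $\frac{2s}d$ | $\frac{2s-2}d$ |
| Smooth nonlinear $N(u)$ | independent | in $[\frac{2s}d,\frac{8s}d]$ | $\frac{2s}d$ | $\frac{2s-2}d$ |
| Bellman, order 0 | independent | $\frac{2s}d$ | $\frac{2s}d$ | $\frac{2s-2}d$ |
| Bellman, order 1 | independent | $\frac{2s-2}d$ | $\frac{2s-2}d$ | $\frac{2s-2}d$ |
| Bellman, order 2 | independent | $\frac{2s-4}d$ | $\frac{2s-4}d$ | $\le\frac{2s-4}d$ |
| Semilinear, Assumption A | best possible | $1+\frac{2s-4}d$ | $\frac{2s}d$ | $\frac{2s-2}d$ |

*Table 1. The exponent $\alpha$ of the minimax mean squared error $n^{-\alpha}$, up to logarithms, for $d\ge4$.*

## 2 Set-up

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $\beta=s-2>0$. The source belongs to the unit ball $\mathcal F$ of $C^\beta(\bar\Omega)$. For integer $\beta$, this means that the derivatives of order $\beta-1$ are Lipschitz. Unlike [1], we impose smoothness on the source, because solutions of Bellman equations need not be smooth [17].

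All boundary values are zero. Constants depend only on $d$, $s$ and the equation, and $n$ is large.

### 2.1 Equations and Evaluation Metric

We first consider the semilinear equation
$$-\Delta u+N(x,u,\nabla u)=f.\tag{2.1}$$

**Assumption A.** The function $N(x,u,p)$ is Borel and $N(x,0,0)=0$. It is nondecreasing and $L$-Lipschitz in $u$, and $L'$-Lipschitz in $p$ with $L'<\pi\sqrt d$.

The *order* is $k=0$ if $N$ does not depend on $p$, and $k=1$ otherwise. The equation of [1] is the case $N=V(x)u$. The cubic $N=u^3$ is also covered: its solutions satisfy $|u|\le1/8$, so $N$ may be modified outside $[-1,1]$.

We also consider
$$-F(D^2u)=f,\qquad F(M)=\max_{A\in\mathcal A}A:M,\tag{2.2}$$
where $\mathcal A$ is a compact convex set of positive definite symmetric matrices. It has a unique solution in $C^2(\Omega)\cap C(\bar\Omega)$ [18].

By a **Bellman equation of order $k$** we mean one of the following.

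- For $k=0,1$: equation (2.1) of order $k$ under Assumption A, with $N$ independent of $x$, convex and positively homogeneous. We require $N(\cdot,0)$ to be nonlinear if $k=0$, and $N(0,\cdot)$ to be nonlinear if $k=1$. Examples are $N=u_+$ and $N=|\nabla u|$.
- For $k=2$: equation (2.2), where $\mathcal A$ contains two non-proportional matrices. Pucci's equation is an example.

Write $u_f$ for the solution, $J(f)=\int_\Omega u_f$, and $G=(-\Delta)^{-1}$. Let $e_z$ be the orthonormal sine basis, with eigenvalues $\lambda_z=\pi^2|z|^2$, and put $\|v\|_t^2=\sum_z\lambda_z^t\langle v,e_z\rangle^2$. Let $\Omega'=[\frac14,\frac34]^d$.

**Proposition 2.1.** *Under Assumption A, equation (2.1) has a unique solution in $H_0^1$ for each $f\in L^2$. For $f,f'\in L^2$:*

1. *$\|u_f-u_{f'}\|_t\asymp\|f-f'\|_{t-2}$ for integers $k\le t\le2$.*
2. *$J(f)-J(f')=\int m\,(f-f')$ for a weight $m\ge0$, depending on $f$ and $f'$, with $m\ge c$ on $\Omega'$ and $\|m\|_{2-k}\le C$.*

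The proof is in Appendix A.

### 2.2 Estimator Setting

For $t=0,1$, the loss is the squared $H^t$ error in $u_f$. For $t=-\infty$, it is the squared error in $J(f)$. Lower bounds for $t=-\infty$ imply the same bounds for $t=0,1$.

Let $\mathcal R_t^{\rm iid}$ be the minimax expected loss over $\mathcal F$, given the exact values of $f$ at $n$ independent uniform points. Let $\mathcal R_t^{\rm all}$ be the minimax expected loss over all randomized, possibly adaptive, algorithms using at most $n$ values. Define
$$\varrho_t=n^{-(2s-2t)/d}+n^{-1-(2s-4)/d},$$
where the first term is absent for $t=-\infty$.

## 3 Lower Bound

For $1/h\in\mathbb N$, divide $\Omega$ into cells of side $h$. On cell $i$ we use the local variable $y=x/h-i\in Q=(0,1)^d$. If $f=a\,g_i(y)$ on cell $i$, with $g_i\in C_c^\infty(Q)$, then
$$\|f\|_{C^\beta}\le Cah^{-\beta}\max_i\|g_i\|_{C^{\lceil\beta\rceil}}.\tag{3.1}$$

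We use three tools. The last two are proved in Appendix A.

**(T1) Two priors** [19, Section 2.7.4]. Suppose two priors on $\mathcal F$ give data laws within total variation $1/4$. Suppose that $J\le J_0$ with probability at least $0.9$ under one, and $J\ge J_0+\Delta$ with probability at least $0.9$ under the other. Then the minimax squared error for $J$ is at least $c\Delta^2$.

**(T2) Random sums.** Let $\phi_i$ be uniformly bounded functions whose supports have bounded overlap and volume at most $C\epsilon^d$. Let $Z_i$ be independent, centered and uniformly bounded. If $j\in\{1,2\}$ and $d>2j$, then $\mathbb E\|\sum_i Z_i\phi_i\|_{-j}^2\le C\epsilon^{2j}$.

**(T3) One-sided moment matching.** Let $K\in\mathbb N$, $0<\rho\le1/4$ and $\delta=\rho/K^2$. There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $\{-\delta\}\cup[0,1]$ with the same first $K$ moments, such that $\nu_1(\{-\delta\})\ge1-2\rho$.

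### 3.1 Arbitrary Designs

This benchmark adapts Bakhvalov's argument to nonlinear equations.

**Theorem 3.1.** *Under Assumption A, $\mathcal R_t^{\rm all}\gtrsim\varrho_t$ for $t\in\{-\infty,0,1\}$.*

*Proof.* Take $h\asymp n^{-1/d}$ such that $\Omega'$ contains at least $2n$ cells. On these cells put $f=aZ_i\zeta(y)$, and put $f=0$ elsewhere. Here $\zeta\ge0$ is a fixed bump, $a=ch^\beta$, and the $Z_i$ are independent uniform signs.

Condition on the internal randomness of the algorithm and on the signs of the cells it visits. At least $n$ signs remain independent and uniform. By Proposition 2.1(2), changing any one of them from $-1$ to $1$ increases $J$ by at least $cah^d$. Bessel's inequality for these signs bounds the conditional variance of $J$ below by $cn(ah^d)^2\asymp a^2/n$. This proves the case $t=-\infty$.

Let $f'$ be a conditionally independent copy of $f$, and let $w=u_f-u_{f'}$. The Bayes risk in $H^t$ is $\frac12\mathbb E\|w\|_t^2$. With probability at least $1/2$, we have $\|f-f'\|_0\asymp a$. Since $\|f-f'\|_1\le Ca/h$, Cauchy–Schwarz then gives $\|f-f'\|_{-1}\gtrsim ah$.

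Proposition 2.1(1) yields $\|w\|_1\gtrsim ah$ and $\|w\|_2\lesssim a$. Hence $\|w\|_0\ge\|w\|_1^2/\|w\|_2\gtrsim ah^2$. ∎

### 3.2 Smooth Nonlinearities

**Theorem 3.2.** *Let $N=N(u)$ be $C^2$ and satisfy Assumption A. If $N$ is not linear on any neighborhood of $0$, then*
$$\mathcal R^{\rm iid}_{-\infty}\gtrsim n^{-8s/d}.$$

*Proof.* If $d\le2s$, this follows from Theorem 3.1. Assume $d>2s$.

For the constant sources $f_0=\pm\frac12$, the ranges of the continuous solutions together cover a neighborhood of $0$. We can therefore choose one of them, with solution $u_0$, and a cube $Q_0\Subset\Omega$ on which $N''(u_0)$ does not vanish. Let $m\in H_0^1$ solve $-\Delta m+N'(u_0)m=1$. It is bounded, continuous and positive in $\Omega$.

Choose nonzero $\psi_1,\psi_2\in C_c^\infty(Q)$ with $\psi_1\ge0$ and $\psi_2=1$ near the support of $\psi_1$. Put $\psi_\pm=\psi_2\pm\psi_1$. The functions $\Delta\psi_1$ and $\Delta\psi_2$ have disjoint supports, so
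$$|\Delta\psi_+|=|\Delta\psi_-|\quad\text{pointwise},\qquad \int\psi_+^2-\int\psi_-^2=4\int\psi_1>0.$$

Take $1/h=\lceil(4n)^{2/d}\rceil$ and $A=ch^s$. On each cell contained in $Q_0$, let $\Psi=AZ_i\psi_\pm(y)$, with independent uniform signs $Z_i$. Let $\Psi=0$ elsewhere. The sources $f=f_0-\Delta\Psi$ define two priors on $\mathcal F$, by (3.1).

One value of $f$ in a cell has the same law under both priors. Two sample points share a cell with probability at most $n^2h^d/2\le1/32$. The data laws are therefore within total variation $1/32$.

Write $u_f=u_0+w$ and $w=\Psi+v$. Then $-\Delta v+qv=-q\Psi$ for some function $0\le q\le L$. The maximum principle gives $\|w\|_\infty\le CA$. By Taylor's formula,
$$(-\Delta+N'(u_0))v=-N'(u_0)\Psi-\tfrac12N''(u_0)w^2+o(A^2)\tag{3.2}$$
uniformly in $\Omega$.

Apply Proposition 2.1(1) to this linear equation, and then apply (T2). This gives $\mathbb E\|v\|_0\lesssim Ah^2+A^2$, so $\mathbb E\|w^2-\Psi^2\|_{L^1}=o(A^2)$. Testing (3.2) with $m$, we obtain
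$$J(f)-J(f_0)=\int(1-mN'(u_0))\Psi-\frac12\int mN''(u_0)\Psi^2+o_P(A^2).$$

The first integral is centered, with variance $O(A^2h^d)$. This is $o(A^4)$ because $d>2s$. The second integral is deterministic, and by Riemann sums it equals
$$A^2\int_Q\psi_\pm^2\int_{Q_0}mN''(u_0)+o(A^2).$$
The two priors thus separate $J$ by $cA^2\asymp n^{-4s/d}$, and (T1) applies. ∎

### 3.3 Bellman Equations

**Theorem 3.3.** *For every Bellman equation of order $k\in\{0,1,2\}$,*
$$\mathcal R_{-\infty}^{\rm iid}\gtrsim\varrho_k\,(\log n)^{-C}.$$

*Proof.* Set $1/h=\lceil n^{1/d}\rceil$ and $K=2^d\lceil\log n\rceil$. Take $\delta,\nu_0,\nu_1$ from (T3), with a constant $\rho$ specified below.

**Step 1: hiding the parameter.** Under prior $b\in\{0,1\}$, each cell independently receives a parameter $\theta\sim\nu_b$. Given $\theta$, it receives independent finite-valued variables $Z_S$ whose probabilities are affine in $\theta$. In the constructions below, each value of $f$ is determined by at most $2^d$ of the variables in its cell.

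The joint law of any $K$ of these variables is a polynomial in $\theta$ of degree at most $K$. After averaging over $\theta$, it is the same under both priors. The data laws therefore agree whenever every cell contains at most $\lceil\log n\rceil$ sample points. This condition fails with probability at most $h^{-d}/(\lceil\log n\rceil+1)!$, which tends to zero.

All profiles below have $C^{\lceil\beta\rceil}$ norm at most $CK^C$. By (3.1), we may use an amplitude $a=ch^\beta K^{-C}$. By (T1), it remains to separate $J$ by $c\,ah^{2-k}\delta$.

**Step 2: orders 0 and 1.** Let $j=2-k$ and $\rho=1/4$. If $d\le2j$, Theorem 3.1 already gives the result, so assume $d>2j$.

Write $N_0[\psi]=N(\psi,0)$ and $N_1[\psi]=N(0,\nabla\psi)$. By convexity, $W=N_k[\psi]+N_k[-\psi]\ge0$. By nonlinearity, we can choose $\psi\in C_c^\infty(Q)$ with $\int W>0$. Adding a bump with disjoint support, we also arrange $\int\psi=0$. Homogeneity gives
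$$N_k[\theta\psi]=\theta N_k[\psi]+\theta_-W,\qquad\theta_-=\max(-\theta,0).\tag{3.3}$$

Let $\eta=c_0\delta$, with $c_0$ small. Mollify the Lipschitz function $N_k[\psi]$ to obtain $\tilde N\in C_c^\infty(Q)$ with uniform error at most $\eta$. Put $q=-\Delta\psi+h^j\tilde N$.

Let $\{\zeta_S\}$ be a smooth tensor partition of unity at scale $\eta$, with overlap at most $2^d$. Draw signs $Z_S$ with conditional mean $\theta$. On each cell set
$$f=a\,q(y)\sum_SZ_S\zeta_S(y),\qquad\bar f=a\theta q(y),\qquad\Psi=ah^2\theta\psi(y).$$
Conditionally on all the parameters, (T2) gives $\mathbb E\|f-\bar f\|_{-j}\le Ca(h\eta)^j$.

By (3.3), $\Psi$ is the exact solution for a source
$$f^\circ=\bar f+ah^j\theta_-W(y)+e,\qquad\|e\|_\infty\le Cah^j(\eta+h).$$
Moreover $J(f^\circ)=\int\Psi=0$. Proposition 2.1(2), applied to $f$ and $f^\circ$, now gives
$$\mathbb E\Big|J(f)+ah^j\int_\Omega m\,\theta_-W(y)\,dx\Big|\le Cah^j(\eta+h).$$

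Under prior 0, the integral vanishes. Under prior 1, with probability tending to one, at least $ch^{-d}$ cells in $\Omega'$ have $\theta=-\delta$. The integral is then at least $c\delta$. For small $c_0$, Markov's inequality gives the required separation.

**Step 3: a random laminate for order 2.** The averaging of the $Z_S$ is now affected by the nonlinearity. We handle this by making the nonzero values rare and large.

Let $E=\operatorname{diag}(1,0,\dots,0)$ and $H(M)=\max_{A\in\mathcal A}(A:M)/A_{11}$. The matrices $A/A_{11}$ are not all equal, so $H(M_0)+H(-M_0)>0$ for some $M_0$.

Choose $\psi\in C_c^\infty(Q)$ whose Hessian is a large multiple of $M_0$ on a ball $B\Subset Q$. Define
$$q=H(D^2\psi),\qquad P=D^2\psi-qE,\qquad W=F(-P).$$
We have $A:P=A_{11}\big((A:D^2\psi)/A_{11}-q\big)$. It follows that $F(P)=0$ and
$$W\ge\Big(\min_{\mathcal A} A_{11}\Big)\big(H(D^2\psi)+H(-D^2\psi)\big)\ge0.$$
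We may thus assume $W\ge1_B$. Also $F(\theta P)=\theta_-W$.

Divide $Q$ into cubes $\square$ of side $1/\ell$, and let $q_\square$ be the value of $q$ at the center of $\square$. Cut each cube into $M$ equal slabs $S$, perpendicular to the first axis. For $R\ge q_*:=\|q\|_\infty$, draw independent $Z_S\in\{0,\pm R\}$ with
$$\mathbb P(Z_S=\pm R\mid\theta)=\frac{q_*\pm\theta q_\square}{2R}.$$
Then $\mathbb E[Z_S\mid\theta]=\theta q_\square$ and $\mathbb P(Z_S\ne0\mid\theta)=q_*/R$. Let $Z$ be the function equal to $Z_S$ on $S$.

Take standard cutoffs $\zeta_S\in C_c^\infty(S)$ and $\zeta_\square\in C_c^\infty(\square)$, equal to one outside a fraction $C\epsilon$ of their sets. In $\square$, let $\omega_\square(y_1)$ solve $\omega_\square''=Z-\theta q_\square$, with zero value and derivative on the left face. Define
$$g=\sum_SF(Z_SE)\zeta_S,\qquad\varphi=\theta\psi+\sum_\square\zeta_\square\omega_\square,\qquad r=F(D^2\varphi)-g.$$
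The function $\varphi$ is compactly supported in $Q$, belongs to $W^{2,\infty}$, and is bounded by $CR$.

Write $[\![v]\!]=(\mathbb E[\|v\|_{L^d(Q)}^d\mid\theta])^{1/d}$. At each point, $\omega_\square'$ is a sum of at most $M$ independent centered terms, each bounded by $2R/M$. By Hoeffding's inequality, the $d$-th moment norms of $\omega_\square'$ and $\omega_\square$ are at most $CRM^{-1/2}$. The product rule gives
$$[\![D^2\varphi-\theta P-ZE]\!]\le C\big(\ell^{-1}+R\epsilon^{1/d}+(\ell/\epsilon)^2RM^{-1/2}\big).$$
We also have $[\![g-F(ZE)]\!]\le CR\epsilon^{1/d}$.

Since $F$ is Lipschitz and $P$ is bounded,
$$|F(\theta P+ZE)-F(ZE)-F(\theta P)|\le C\,1_{\{Z\ne0\}}.$$
The right side has norm $[\![\cdot]\!]$ at most $CR^{-1/d}$.

Put $\eta=\delta\rho^{1/d}$. Choose $R,\ell,1/\epsilon,M$ in this order, each bounded by a fixed power of $1/\eta$, so that
$$[\![r-\theta_-W]\!]\le\eta.\tag{3.4}$$
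The derivatives of $g$ up to order $\lceil\beta\rceil$ are then at most $CK^C$, as Step 1 requires. On each cell set $f=-ag(y)$ and $\Psi=ah^2\varphi(y)$. Thus $f+F(D^2\Psi)=ar$.

**Step 4: comparison for order 2.** For $w\in W^{2,\infty}(\Omega)$, the difference $u_f-w$ solves a linear uniformly elliptic equation with right side $f+F(D^2w)$. The Aleksandrov–Bakelman–Pucci estimate [20, Theorem 9.1] gives
$$\sup_\Omega\,\pm(u_f-w)\le\sup_{\partial\Omega}|w|+C\|(f+F(D^2w))_\pm\|_{L^d}.\tag{3.5}$$

Under prior 0, take $w=\Psi$. By (3.4) and Markov's inequality, with probability at least $0.9$,
$$J(f)\le Ca\eta+o(a\delta).$$

For prior 1 we need a periodic barrier. Let $y_0$ be the center of $B$, and put
$$\chi(y)=c\sum_{i\in\mathbb Z^d}e^{-\kappa|y-y_0-i|^2}.$$
For large $\kappa$, each summand has positive $A:D^2$ outside its translate of $B$, for all $A\in\mathcal A$. For small $c$, it follows that $A:D^2\chi\ge c_1-1_B$ on $Q$, with $c_1>0$.

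Choose a nonzero $\phi\in C_c^\infty(\Omega)$ with $\phi\ge0$ and $A:D^2\phi\ge-c_1$ for all $A\in\mathcal A$. The function $w=\Psi+a\delta(h^2\chi(x/h)+\phi)$ then satisfies
$$f+F(D^2w)\ge a(r-\delta1_B).$$
On each cell,
$$(\delta1_B-r)_+\le|r-\theta_-W|+\delta1_{\{\theta\ne-\delta\}}.$$
By (3.4) and (T3), the expected $L^d(\Omega)$ norm of the left side is at most $3\eta$. Hence (3.5) gives, with probability at least $0.9$,
$$J(f)\ge a\delta\int\phi-Ca\eta-o(a\delta).$$
Neither $\phi$ nor the constant multiplying $a\eta$ depends on $\rho$. A small constant $\rho$ therefore separates $J$ by $ca\delta$. ∎

**Remark.** Independence of the points entered Theorem 3.3 only in Step 1. The bound holds for every nonadaptive design that, with probability at least $0.9$, has at most $\lceil\log n\rceil$ points in each cell. Stratified sampling on the same grid is one example.

## 4 Upper Bound

**Theorem 4.1.** *Up to a factor $(\log n)^C$, the following bounds hold for $t\in\{-\infty,0,1\}$.*

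1. *Under Assumption A with order $k$, $\mathcal R_t^{\rm iid}\lesssim\varrho_{\max(t,k)}$.*
2. *If moreover $N=V(x)u$, then $\mathcal R_t^{\rm iid}\lesssim\varrho_t$.*
3. *For equation (2.2) and $t\le0$, $\mathcal R_t^{\rm iid}\lesssim\varrho_2$.*
4. *If all matrices in $\mathcal A$ are proportional and $t\in\{-\infty,1\}$, then $\mathcal R_t^{\rm iid}\lesssim\varrho_t$.*

*Proof.* Let $\tilde f\in\mathcal F$ interpolate the first half of the data. If these points have fill distance $\epsilon$, local polynomial reproduction [21, Theorem 3.14] gives
$$\|f-\tilde f\|_\infty\le C\epsilon^\beta.\tag{4.1}$$
For uniform points, a union bound over cells yields $\mathbb E\|f-\tilde f\|_\infty^2\lesssim(\log n/n)^{2\beta/d}$. Part 3 follows by outputting $u_{\tilde f}$ and applying the maximum principle.

Let $\hat c_z$ be the average of $(f-\tilde f)e_z$ over the second half of the sample. Put $\hat f=\tilde f+\sum_{|z|\le n^{1/d}}\hat c_ze_z$. For $j=1,2$,
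$$\mathbb E\|\hat f-f\|_{-j}^2\lesssim\mathbb E\|f-\tilde f\|_\infty^2\Big(\frac1n\sum_{|z|\le n^{1/d}}|z|^{-2j}+n^{-2j/d}\Big)\lesssim\varrho_{2-j}(\log n)^C.$$
Output $u_{\hat f}$. Proposition 2.1(1), with $j=2-\max(t,k)$, proves part 1.

In the linear case, $J(f)=\int mf$ for a known $m\in L^2$. Adding the sample average of $m(f-\tilde f)$ to $J(\tilde f)$ proves the remaining case of part 2.

In part 4, the equation reads $-A_0:D^2u=\Gamma(f)$ for a fixed matrix $A_0$ and a known Lipschitz function $\Gamma$. We observe exact values of $\Gamma(f)$. The preceding estimators for $j=1$ and for $J$ therefore apply, with $\Gamma(\tilde f)$ as the first approximation. ∎

## 5 Clustered Sampling

The design below is a deterministic grid together with random branching clusters. Its points do not depend on $f$.

**Theorem 5.1.** *Under Assumption A, there is a nonadaptive randomized design with at most $n$ points, and an estimator, whose expected loss is at most $C\varrho_t(\log n)^C$. This holds uniformly over $\mathcal F$, for each $t\in\{-\infty,0,1\}$.*

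*Proof.* **Step 1: a contraction.** Use at most $n/2$ grid points and (4.1) to find $\tilde f\in\mathcal F$ such that $r=f-\tilde f$ satisfies $\|r\|_\infty\le a:=Cn^{-\beta/d}$. Put
$$\tilde u=u_{\tilde f},\qquad w^*=-\Delta(u_f-\tilde u).$$
By Proposition 2.1, $\|w^*\|_0\le Ca$.

For pairs $(v,p)\in L^2(\Omega;\mathbb R^{1+d})$, define
$$g(v,p)=r-N(x,\tilde u+v,\nabla\tilde u+p)+N(x,\tilde u,\nabla\tilde u).$$
With $Tw=(Gw,\nabla Gw)$, the function $w^*$ is a fixed point of
$$\Phi(w)=(1-\tau)w+\tau g(Tw).$$

The operator in (2.1) is Lipschitz and strongly monotone from $H_0^1$ to $H^{-1}$. For a small fixed $\tau$, the map $\Phi$ is therefore a contraction in $\|\cdot\|_{-1}$. It also satisfies
$$\|\Phi w-\Phi w'\|_0\le(1-\tau)\|w-w'\|_0+C\|w-w'\|_{-1}.$$
For small $\epsilon_0$, it is thus a contraction, with factor $\mu<1$, in the norm $\|\cdot\|_*=\|\cdot\|_{-1}+\epsilon_0\|\cdot\|_0$. This norm is equivalent to the $L^2$ norm. Fix $\gamma\in(\mu,1)$.

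**Step 2: a random version of $T$.** Extend functions on $\Omega$ to be odd and 2-periodic in each variable. Let $p_\sigma$ be the heat kernel on $\mathbb R^d$. For $0<\kappa\le1$, splitting $G=\int_0^\infty e^{\sigma\Delta}d\sigma$ at time $\kappa$ gives
$$T\phi(x)=\mathcal K*\phi(x)+\int_\Omega\mathcal G(x,x')\phi(x')\,dx',$$
where
$$\mathcal K=\int_0^\kappa(p_\sigma,\nabla p_\sigma)\,d\sigma,\qquad\mathcal G(x,x')=\sum_z\frac{e^{-\kappa\lambda_z}}{\lambda_z}(e_z,\nabla e_z)(x)\,e_z(x').$$
These kernels satisfy
$$\|\mathcal K\|_{L^1}\le C\sqrt\kappa,\qquad\sup_{x'}\|\mathcal G(\cdot,x')\|_{L^2}^2\le C\kappa^{-d/2}.$$

For real $M>0$ and integer $M'\ge1$, independently draw $P\sim\mathrm{Poisson}(M)$, shifts $Y_i$ with density proportional to $|\mathcal K|$, and uniform points $X_i$. Define
$$\hat T\phi(x)=\frac{\|\mathcal K\|_{L^1}}M\sum_{i\le P}\frac{\mathcal K(Y_i)}{|\mathcal K(Y_i)|}\phi(x-Y_i)+\frac1{M'}\sum_{i\le M'}\mathcal G(x,X_i)\phi(X_i).$$
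This operator is unbiased. The variance formula for compound Poisson sums gives
$$\mathbb E\|(\hat T-T)\phi\|_0^2\le C\Big(\frac\kappa M+\frac{\kappa^{-d/2}}{M'}\Big)\|\phi\|_0^2.\tag{5.1}$$
Allowing $M<1$ is what keeps the branching under control.

**Step 3: the iteration.** Fix a number of steps $I$ and a large constant $C_1$. For $1\le l<j\le I$, take independent operators $\hat T_{jl}$ with
$$\kappa=\frac{1-\gamma^2}{2C_1I^2},\qquad M_{jl}=C_1I\kappa\gamma^{-2(j-l)},\qquad M'_{jl}=\big\lceil C_1I\kappa^{-d/2}\gamma^{-2(j-l)}\big\rceil.$$
Starting from $w_0=0$, define
$$U_j=\sum_{l<j}\hat T_{jl}D_l,\qquad w_j=(1-\tau)w_{j-1}+\tau g(U_j),\qquad D_j=w_j-w_{j-1}.$$

Choose a constant $B$ with $\|w^*\|_*\le Ba$. We claim that
$$(\mathbb E\|w_j-w^*\|_*^2)^{1/2}\le Ba\gamma^j.\tag{5.2}$$

Suppose this holds before step $j$. Then $\mathbb E\|D_l\|_0^2\le CB^2a^2\gamma^{2l}$ for $l<j$. Given the past, the errors $(\hat T_{jl}-T)D_l$ are independent and centered. By (5.1),
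$$\mathbb E\|U_j-Tw_{j-1}\|_0^2\le\sum_{l<j}\frac{C\gamma^{2(j-l)}}{C_1I}B^2a^2\gamma^{2l}\le\frac C{C_1}B^2a^2\gamma^{2j}.$$
Since $g$ is Lipschitz, the left side of (5.2) is at most $(\mu/\gamma+CC_1^{-1/2})Ba\gamma^j$. A large $C_1$, independent of $I$, closes the induction.

**Step 4: the output.** For each $l\le I$, draw $M_l''=\lceil I\gamma^{-2(I-l)}\rceil$ fresh uniform points. For a bounded function $\phi$, let $\hat c(\phi)$ be the sum over $l$ of the averages of $D_l\phi$ at these points. Then
$$\mathbb E|\hat c(\phi)-\langle w_I,\phi\rangle|^2\le C\|\phi\|_\infty^2a^2\gamma^{2I}.$$
Output
$$\hat J=\int\tilde u+\hat c(G1),\qquad\hat u=\tilde u+\sum_{|z|\le n^{1/d}}\lambda_z^{-1}\hat c(e_z)e_z.$$
By (5.2), $\mathbb E|\hat J-J(f)|^2\lesssim a^2\gamma^{2I}$. For $t=0,1$,
$$\mathbb E\|\hat u-u_f\|_t^2\lesssim a^2\gamma^{2I}\sum_{|z|\le n^{1/d}}|z|^{2t-4}+a^2n^{-(4-2t)/d}.\tag{5.3}$$

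**Step 5: counting points.** Once the numbers $D_l(X_i)$ have been computed, the second sum in $\hat T_{jl}D_l$ is a known function of $x$. Given these sums, evaluating $w_1,\dots,w_j$ at one point requires at most $n_j$ values of $r$, where $n_0=0$ and
$$n_j=n_{j-1}+1+\sum_{l<j}P_{jl}n_l.$$
The variable $P_{jl}$ is independent of $n_l$. Thus $b_j=\gamma^{2j}\mathbb En_j$ satisfies
$$b_j\le\gamma^2b_{j-1}+1+\frac{1-\gamma^2}{2I}\sum_{l<j}b_l.$$
By induction, $b_j\le2/(1-\gamma^2)$. The expected total number of evaluations is therefore at most
$$\sum_{l<j\le I}M'_{jl}\,\mathbb En_l+\sum_{l\le I}M_l''\,\mathbb En_l\le CI^{d+3}\gamma^{-2I}.$$

Take the largest $I$ for which the right side is at most $n/4$. Then $\gamma^{2I}\lesssim(\log n)^{d+3}/n$, and Step 4 gives the claimed rates.

All evaluation points are determined by the variables $P,X,Y$ and the fresh points, so they do not depend on $f$. Their number is at most $n/2$ with probability at least $1/2$. Drawing the design conditionally on this event enforces the budget and at most doubles the risk. ∎

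**Corollary 5.2.** *The ratio $\mathcal R_{-\infty}^{\rm iid}/\mathcal R_{-\infty}^{\rm all}$ grows at least like a positive power of $n$ in each of the following cases:*

- *Bellman equations of order 1, when $d\ge3$;*
- *Bellman equations of order 0, when $d\ge5$;*
- *the equations of Theorem 3.2, when $d>6s+4$.*

*In the first case, the same holds for the $L^2$ risk.*

*Proof.* Compare Theorems 3.2 and 3.3 with Theorem 5.1. ∎

## 6 Conclusion and Discussion

**Conclusion.** With exact data, independent sampling is optimal up to logarithms for the Schrödinger equation of [1]. For the nonlinear equations of Corollary 5.2, it loses a power of $n$ that no choice of loss or network can recover. Clustering the sample points recovers it.

**Discussion and Future Work.** The results have the following limits.

- The dimension is fixed, and we count only evaluations of $f$. We make no claim about arithmetic cost or about how constants depend on $d$.
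- For smooth $N(u)$, the exact exponent for estimating $\int u$ from independent samples remains open.
- For Bellman equations of order 2, we prove only a lower bound in $H^1$. We also do not know whether clustered points give a polynomial gain there.
- The estimator of Section 5 is not a neural network. It would be useful to find a trainable loss on clustered points with the same rate.

## Appendix A. Auxiliary Proofs

**Proof of Proposition 2.1.** For any two functions $u,u'$, with $w=u-u'$, we can write
$$N(x,u,\nabla u)-N(x,u',\nabla u')=b\cdot\nabla w+qw.$$
Here $|b|\le L'$ and $0\le q\le L$, and $b=0$ if $k=0$. The bilinear form
$$\mathcal B(w,\phi)=\int\nabla w\cdot\nabla\phi+(b\cdot\nabla w+qw)\phi$$
satisfies $\mathcal B(w,w)\ge(1-L'/(\pi\sqrt d))\|w\|_1^2$, by Poincaré's inequality. This gives strong monotonicity, existence, uniqueness, and the upper bound in part 1 for $t=1$. The equation then gives the upper bound for $t=2$.

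For $t=k=0$, the function $v=w-G(f-f')$ solves $-\Delta v+qv=-qG(f-f')$. Hence $\|w\|_0\lesssim\|f-f'\|_{-2}$. All the reverse bounds follow from $\|b\cdot\nabla w+qw\|_0\lesssim\|w\|_k$.

For part 2, let $m\in H_0^1$ solve $\mathcal B(\phi,m)=\int\phi$ for every $\phi\in H_0^1$. Taking $\phi=w$ gives the identity. Coercivity bounds $\|m\|_1$. If $k=0$, then $-\Delta m=1-qm$ also bounds $\|m\|_2$.

Testing with $m_-$ shows that $m\ge0$. Testing with a fixed bump supported in $\Omega'$ shows that $\int_{\Omega'}m\ge c$. Finally, $m$ is a nonnegative supersolution of a divergence-form equation with bounded coefficients. The weak Harnack inequality [20, Theorem 8.18], applied along a chain of balls, gives $\inf_{\Omega'}m\ge c\int_{\Omega'}m$. ∎

**Proof of (T2).** Let $\xi=\sum_i Z_i\phi_i$. The functions $e_z$ are uniformly bounded, so
$$\mathbb E\langle\xi,e_z\rangle^2\le C\sum_i\|\phi_i\|_{L^1}^2\le C\epsilon^d.$$
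Also $\|\xi\|_0\le C$. Splitting the frequencies at $|z|=1/\epsilon$ and using $d>2j$ gives
$$\mathbb E\|\xi\|_{-j}^2\le C\epsilon^d\sum_{|z|\le1/\epsilon}|z|^{-2j}+C\epsilon^{2j}\le C\epsilon^{2j}.\qquad∎$$

**Proof of (T3).** Let $x_i=(1-\cos(i\pi/K))/2$ for $0\le i\le K$. Lagrange interpolation gives $p(-\delta)=\sum_i\ell_ip(x_i)$ for all polynomials $p$ of degree at most $K$. The weight $\ell_i$ has sign $(-1)^i$, and $\sum_i\ell_i=1$.

Apply this to $p(x)=T_K(1-2x)$, where $T_K$ is the Chebyshev polynomial. Since $p(x_i)=(-1)^i$,
$$\sum_i|\ell_i|=T_K(1+2\delta)\le\cosh(2K\sqrt\delta)\le1+4\rho.$$
Therefore $\Lambda:=\sum_i(\ell_i)_+\le1+2\rho$.

Let $\nu_0$ give mass $(\ell_i)_+/\Lambda$ to $x_i$. Let $\nu_1$ give mass $(\ell_i)_-/\Lambda$ to $x_i$ and mass $1/\Lambda\ge1-2\rho$ to $-\delta$. Both are probability measures, and the interpolation identity shows that their first $K$ moments agree. ∎
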